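# Adaptive Sampling for Subspace Approximation Has a Threshold at p = 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive sampling picks input points one at a time, each with probability proportional to the $p$-th power of its distance from the span of the earlier picks. For every finite $p\ge1$, we determine how many steps it needs in the worst case to come within a constant factor of the $L_p$-error of the best $k$-dimensional subspace. The answer is $\Theta(k)$ for $1\le p\le 2$ and $k\log^*k\pm O_p(k)$ for every $p>2$. The linear bound uses $p$-stable random vectors. The lower bound uses point sets that make the sampler itself repair the effects of its unlikely picks. For fixed $\epsilon$, the same dichotomy governs the number of steps before the span contains a $(1+\epsilon)$-optimal $k$-dimensional subspace.

**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

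**General Terms:** Algorithms, Theory

**Keywords:** subspace approximation, adaptive sampling, randomized pivoting

## 1. INTRODUCTION

In subspace approximation we are given $a_1,\dots,a_m\in\mathbb R^n$ and seek a $k$-dimensional linear subspace minimizing the $L_p$ norm of their distances to it. Deshpande and Varadarajan [6] showed how to sample a few of the points so that their span contains a nearly optimal solution. One loop plays two roles in their paper: pick a point with probability proportional to the $p$-th power of its distance from the current span, and repeat. Run $k$ times from scratch, it gives a $(k+1)!$-approximation. Run from a subspace that is already a constant-factor approximation, it gives their dimension reduction. To connect the two, they use a separate batched procedure with $\tilde O(k^{p+3})$ points.

We ask what happens if the loop is simply left running. *For which $p$ does it reach a constant factor in $O(k)$ steps?*

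For the analogous sampling of cluster centers, $O(k)$ steps suffice for every fixed exponent [1, 15]. For subspaces, the case $p=2$ goes back to [7] and is now called randomly pivoted QR or Cholesky. There Chen, Epperly, Tropp and Webber [5] obtain $O(k^2)$ steps, and Epperly [10] obtains $O(k\sqrt{\log k})$; see also [9]. We know of no comparable analysis for finite $p\neq2$. We show that $O(k)$ steps suffice exactly when $p\le2$.

## 2. OUR RESULTS

For $F\subseteq\mathbb R^n$ let $\mathrm{err}(F)=(\sum_i d(a_i,F)^p)^{1/p}$. Let $\mathrm{opt}$ be the least error of a subspace of dimension at most $k$. We write $\log$ for $\log_2$, and $\log^*k$ for the number of applications of $\log$ that bring $k$ to at most $1$.

**Adaptive Sampling**

1. Set $V_0=\{0\}$.
2. For $t=1,2,\dots$, while $E_t:=\mathrm{err}(V_{t-1})>0$:
   (a) Pick $i_t=i$ with probability $\nu_t(i)=d(a_i,V_{t-1})^p/E_t^p$.
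   (b) Set $V_t=\mathrm{span}(V_{t-1}\cup\{a_{i_t}\})$.

A step takes $O(mn)$ arithmetic operations. We prove the following.

1. For every $p\ge1$, the error is at most $3\,\mathrm{opt}$ after $k\log^*k+O(k)$ steps, with high probability (Section 3). The proof adapts the triangular determinant argument of DeVore, Petrova and Wojtaszczyk [8]. Products of pivots also underlie [6, 7, 9, 10]. We normalize each column by the error at its step, so that only the number of scales of the error matters.

2. For $1\le p\le2$, $O(k)$ steps suffice, with a constant independent of $p$ (Section 4). The cumulative sampling probabilities define a seminorm, which we encode in one $p$-stable vector in dimension $k$. We then use the variational argument of PAC-Bayesian analysis [4].

3. For every $p>2$, any constant factor requires $k\log^*k-O(k)$ steps in the worst case (Section 5). This is our main construction. It uses triangular matrices with exponential growth, in the manner of Kahan [11], and a rebuilding schedule like that of Bentley and Saxe [3]. Growth under randomized pivoting is also studied in [14].

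4. After a constant factor is reached, $O_{p,\epsilon}(k)$ further steps give the dimension reduction of [6] (Section 6). For fixed $\epsilon$, the loop alone therefore finds a subset spanning a $(1+\epsilon)$-optimal subspace, of size $O(k)$ for $p\le2$ and $O(k\log^*k)$ for $p>2$. The spanning sets of [16] and the coresets of [13, 17] have size $\tilde O(k^{\max(1,p/2)})$ at fixed $\epsilon$. Those coresets give a stronger guarantee, and we do not optimize the dependence on $\epsilon$.

If $\mathrm{opt}=0$, the loop halts within $k$ steps, so in the upper bounds we assume $\mathrm{opt}>0$. Fix an optimal subspace $H$ and write $a_i=h_i+e_i$ with $h_i\in H$ and $e_i\perp H$. Let $u_t$ be the normalized component of $a_{i_t}$ orthogonal to $V_{t-1}$.

## 3. AN UPPER BOUND FOR EVERY p

**THEOREM 1.** *There is an absolute constant $C$ such that, for every $p\ge1$, the error after $k\log^*k+Ck$ steps is at most $3\,\mathrm{opt}$ with probability at least $1-e^{-5k}$.*

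PROOF. We apply Lemma 2 in rounds, starting with $L=\max(2k,2^{32})$. While $L\ge2^{32}$, take $\ell=\lceil k/\log L\rceil$ and $\lambda=2^{3\log^2L}$. The round fails with probability at most $(16L/L^3)^k\le L^{-k}$. If it succeeds, the next round may use $L'=4\log^2L$.

For $L\ge2^{32}$ we have $(L')^{1/4}\le\log(L^{1/4})$ and $\log L'\le\frac12\log L$. So there are at most $\log^*k+O(1)$ rounds, their values of $\ell$ sum to $O(k)$, and their failure probabilities sum to at most $2\cdot2^{-32k}$. A last round with $L=2^{32}$, $\lambda=3$ and $\ell=1000k$ fails with probability at most $2^{-50k}$. □

**LEMMA 2.** *Run $T=k+\ell$ steps from a subspace $V$. Let $L\ge1$ satisfy $L\ge T$ or $\mathrm{err}(V)\le2^{L-1}\mathrm{opt}$. For $\lambda\ge1$, the final error exceeds $\lambda\,\mathrm{opt}$ with probability at most $(2L)^k8^{T/2}\lambda^{-\ell}$.*

PROOF. Number the steps $1,\dots,T$ and mark step 1. Mark a later step $t$ if $\mathrm{opt}\le E_t<E_{t'}/2$, where $t'$ is the previous marked step. At most $L$ steps are marked. Put

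$$Z_s=\nu_s(i_s)^{-1/p}\Big(\frac{\|e_{i_s}\|}{\mathrm{opt}}+\frac1L\sum_{t\le s\text{ marked}}\nu_t(i_s)^{1/p}\Big),$$

with $Z_s=1$ if the loop has halted. For any probability vector $\mu$ determined before step $s$, Jensen's inequality bounds the conditional mean of $(\mu(i_s)/\nu_s(i_s))^{1/p}$ by $1$. Hence $\mathbb E\prod_sZ_s\le2^T$.

Suppose the final error exceeds $\lambda\,\mathrm{opt}$, and consider the $T\times T$ matrix

$$M_{st}=\frac{\langle a_{i_s},u_t\rangle}{E_t\,\nu_s(i_s)^{1/p}Z_s}.$$

It is lower triangular with diagonal entries $1/Z_s$. From a marked step $t'$ until just before the next, the numbers $\langle a_{i_s},u_t\rangle/E_t$ have Euclidean norm at most $2\nu_{t'}(i_s)^{1/p}$. So every row of $M$ has norm at most $2L$.

Replacing $a_{i_s}$ by $h_{i_s}$ in the numerator gives a matrix of rank at most $k$, and changes each row by at most $1/\lambda$. Thus the squares of the $k$ largest singular values of $M$ sum to at most $4L^2T$, and the other squares sum to at most $T/\lambda^2$. By the AM–GM inequality,

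$$\prod_sZ_s^{-2}=(\det M)^2\le\Big(\frac{4L^2T}{k}\Big)^k\Big(\frac{T}{\lambda^2\ell}\Big)^\ell\le(2L)^{2k}\,2^T\lambda^{-2\ell}.$$

Markov's inequality for $\prod_sZ_s$ finishes the proof. □

## 4. A LINEAR BOUND FOR p ≤ 2

We use three classical facts.

- (Lewis [12].) Vectors spanning a $k$-dimensional space can be mapped by a linear isomorphism to $x_i\in\mathbb R^k$ with $\sum_iw_i\hat x_i\hat x_i^{\top}=I$. Here $w_i=\|x_i\|^p$, $\hat x_i=x_i/\|x_i\|$, and zero vectors are omitted. In particular $\sum_iw_i=k$.
- (Geometric Brascamp–Lieb inequality [2].) For such vectors and any probability density $\psi$ on $\mathbb R$, we have $\int_{\mathbb R^k}\prod_i\psi(\langle\theta,\hat x_i\rangle)^{w_i}d\theta\le1$.
- For $1\le p\le2$, the function $\exp(-\|x\|^p)$ on a Euclidean space is a characteristic function. In dimension one its random variable $S$ satisfies $\Pr(|S|>y)=O(1/y)$, uniformly in $p$.

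**THEOREM 3.** *There is an absolute constant $C'$ such that, for $1\le p\le2$, the error after $C'k$ steps is at most $3\,\mathrm{opt}$ with probability at least $1-e^{-5k}$.*

PROOF. Let $T=Ck$ for a large absolute integer $C$. We show that $\mathrm{err}(V_T)\le2C\,\mathrm{opt}$ with probability at least $1-2e^{-10k}$. Lemma 2 with $\lambda=3$ and $\ell=O(k)$ then gives the theorem.

The $h_i$ span a space of dimension $k$, since otherwise adding a nonzero $e_i$ to their span would beat $H$. Let $x_i=\Gamma h_i$ be given by Lewis's theorem. Put $b_i=w_i+k\|e_i\|^p/\mathrm{opt}^p$, so that $\sum_ib_i=2k$.

*A seminorm.* Let $\xi_1,\dots,\xi_T$ be independent exponential variables of mean 1, independent of the picks. Define

$$\Lambda_t(i)=\sum_{s\le t}\xi_s\nu_s(i),\qquad \|z\|_*^p=\sum_{t\le T}\xi_t\,\frac{d(z,V_{t-1})^p}{E_t^p}.$$

Write $\Lambda_i=\Lambda_T(i)=\|a_i\|_*^p$. Then $\sum_i\Lambda_i=\sum_t\xi_t$. A picked point has distance zero from then on, so

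$$\Lambda_t(i_t)=\Lambda_{i_t}.\tag{1}$$

*A martingale.* For $\theta\in\mathbb R^k$, let $g_\theta(i,u)=1$ if $u\le10^4b_i$, and $g_\theta(i,u)=\cos(\langle\theta,x_i\rangle/u^{1/p})$ otherwise. Put

$$Q(\theta)=\prod_{t\le T}\Big(1+\tfrac1{10}g_\theta(i_t,\Lambda_t(i_t))\Big)\exp\Big(-\tfrac1{10}\sum_i\int_{\Lambda_{t-1}(i)}^{\Lambda_t(i)}g_\theta(i,u)\,du\Big),$$

omitting steps after the loop halts. Condition on the picks and the $\xi_s$ before step $t$, and set

$$\varphi(y)=\sum_i\nu_t(i)\Big(1+\tfrac1{10}g_\theta\big(i,\Lambda_{t-1}(i)+y\nu_t(i)\big)\Big)\ge0.9.$$

The $t$-th factor has conditional mean $\int_0^\infty\varphi(y)\exp(-\int_0^y\varphi)\,dy=1$. So $\mathbb E\,Q(\theta)=1$ for every $\theta$.

Let $\mu(\theta)=\prod_i\big(\pi(1+\langle\theta,\hat x_i\rangle^2)\big)^{-w_i}$. The Brascamp–Lieb inequality gives $\int\mu\le1$. By Markov's inequality and a Chernoff bound, with probability at least $1-2e^{-10k}$,

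$$\int Q(\theta)\mu(\theta)\,d\theta\le e^{10k}\qquad\text{and}\qquad\sum_t\xi_t\le1.2\,T.\tag{2}$$

Fix an outcome satisfying (2), and suppose for a contradiction that $\mathrm{err}(V_T)>2C\,\mathrm{opt}$. Then $\|e_i\|_*^p\le k\|e_i\|^p/\mathrm{opt}^p\le b_i$.

*A stable vector.* Since $p\le2$, the function $\exp(-\|\Gamma^{-1}x\|_*^p-\|x\|^2/2)$ is a product of characteristic functions. Let $\theta$ have this characteristic function. From now on, expectations are over $\theta$ alone. For $u>10^4b_i$,

$$\mathbb E\,g_\theta(i,u)=\exp\big(-\|h_i\|_*^p/u-\tfrac12(w_i/u)^{2/p}\big).$$

If $\Lambda_i>10^4b_i$, then $\|e_i\|_*\le0.01\|a_i\|_*$, so $0.98\Lambda_i\le\|h_i\|_*^p\le1.0201\Lambda_i$. Using $e^{-y}\le1/(ey)$, we obtain for every $i$

$$\mathbb E\,g_\theta(i,\Lambda_i)\ge0.36,\qquad\int_0^{\Lambda_i}\mathbb E\,g_\theta(i,u)\,du\le10^4b_i+0.19\Lambda_i.$$

Now use (1), (2), and $\ln(1+y)\ge y-y^2$ for $|y|\le0.1$:

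$$\mathbb E\ln Q(\theta)\ge0.026\,T-0.0228\,T-2000k\ge0.003\,T-2000k.\tag{3}$$

The density $f$ of $\theta$ is a convolution with the standard Gaussian, so $0<f\le1$. Jensen's inequality gives $\mathbb E\ln(Q\mu/f)\le\ln\int Q\mu$. Hence $\mathbb E\ln Q\le10k-\mathbb E\ln\mu$.

The variable $\langle\theta,\hat x_i\rangle$ is distributed as $\sigma_iS$ plus a standard Gaussian, where $\sigma_i^p=\|h_i\|_*^p/w_i$. Therefore $\mathbb E\ln(1+\langle\theta,\hat x_i\rangle^2)\le2\ln(1+\sigma_i^p)+O(1)$. Also $\sum_i\|h_i\|_*^p\le2(1.2T+k)\le5T$. By concavity of the logarithm,

$$\mathbb E\ln Q(\theta)\le2k\ln(1+5T/k)+O(k).$$

For large $C$ this contradicts (3). □

## 5. A LOWER BOUND FOR EVERY p > 2

Fix $p>2$ and an even integer $q\ge4$ with $q(p/2-1)\ge p+7$. Implied constants in this section depend only on $p$.

**THEOREM 4.** *There is a constant $C_p$ with the following property. For every large $k$ there are integer points such that, for each $D\ge1$, with probability at least $1-2e^{-\sqrt k}$, reaching error $D\cdot\mathrm{opt}$ takes at least $k(\log^*k-C_p-2D^p)$ steps.*

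### 5.1 The recursion

Run the sampler in continuous time on the rows of a matrix $A$, picking row $a$ at rate $d(a,V)^p$, where $V$ is the current span. The sequence of picks has the same law as before. Let $y(A)$ be the expected number of picks by time 1. Mutually orthogonal sets of rows evolve independently, so $y$ is additive over them.

A *$(k,b)$-instance* is an integer matrix $A=[X\mid XB+\Delta]$, where $X$ has $k$ columns and $B$ has operator norm at most 1. We require that the number of rows of $A$, its number of columns, and the absolute values of its entries are at most $b$. Put $\eta(A)=\frac1k\sum_i\|\Delta_i\|^p$, summing over rows. Then $\mathrm{opt}^p\le k\,\eta(A)$.

**LEMMA 5.** *Let $b$ be a sufficiently large power of two and $A$ a $(k,b)$-instance. There is a $(k',b')$-instance $A'$ with $\log b'=2^{5q\log^2b}$ and*

$$\frac{y(A')}{k'}\ge\frac{y(A)}k+1-\frac1b,\qquad\eta(A')\le\eta(A)+\frac1b.$$

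PROOF OF THEOREM 4. Start from the $1\times1$ matrix $(1)$ and a large constant $b_0$. Lemma 5 gives $(k_J,b_J)$-instances $A_J$ with $y(A_J)\ge(J-1)k_J$ and $\eta(A_J)\le1$. Take the largest $J$ with $b_J\le k^{1/4}$. Since $(\log b_{j+1})^3\le2^{(\log b_j)^3}$, we have $J\ge\log^*k-O(1)$.

Use $\lfloor k/k_J\rfloor$ orthogonal copies of $A_J$, so that $\mathrm{opt}^p\le k$. The number of picks by time 1 is a sum of at most $k$ independent variables in $[0,k^{1/4}]$, with mean at least $(J-2)k$. By Hoeffding's inequality it is at least $(J-3)k$, except with probability $e^{-2\sqrt k}$.

Once the error is at most $D\cdot\mathrm{opt}$, the total rate stays at most $D^pk$. The next unit of time then contains at most $2D^pk$ picks, except with probability $e^{-k/3}$. So at least $(J-3-2D^p)k$ picks were made by that moment. □

The rest of this section proves Lemma 5. Informally, we take many copies of $A$ and prepend $K$ columns of rapidly decreasing scale, each with its own decoy row. If only decoys are picked, the sampler spends $K$ steps and then faces the copies unchanged. A Hadamard matrix spreads the old rows thinly over the new columns, so roughly $K^{2-p/2}$ of them get picked instead. For $p<4$ this number is large, and each such pick disturbs all the other rows. We add $o(K)$ further columns that confine these disturbances to smaller and smaller groups of rows.

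Set

$$\rho=2^{\log^2b},\quad K=\rho^q,\quad\gamma=\rho/\sqrt K,\quad R=K^3,\quad\kappa=R+1/R,\quad r=3q.$$

Every fixed power of $b$ is $\rho^{o(1)}$.

### 5.2 Rows that arrive late

*Elimination* on a matrix $[F\mid P]$ processes the columns of $F$ from left to right. At each column it picks a row with probability proportional to the $p$-th power of the absolute value of its current entry. It then clears the column by subtracting multiples of that row from all rows. For any vector $v$, let $\bar v$ be the vector that differs from $v$ by a combination of picked rows and vanishes on the processed columns. Lemma 9 in the appendix shows that adaptive sampling simulates elimination when the columns of $F$ are scaled steeply.

Let $\vartheta=(\log K)^2/\rho$ and $\zeta=K^{-\log K}$. An *amplifier* for a vector $v$ consists of $\rho$ new consecutive *private* columns, with unit vectors $f_1,\dots,f_\rho$, and the rows

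$$f_s-\vartheta(f_1+\dots+f_{s-1})+\zeta v\qquad(1\le s\le\rho+1,\quad f_{\rho+1}=0).$$

All other rows vanish on these columns, and $v$ vanishes on all private columns. To *insert* $v$ at a position means to place $\lceil3q/(p-2)\rceil$ amplifiers for $v$ there.

**LEMMA 6.** *Suppose no amplifier row is picked before its private columns are reached. Before the insertion of $v$, its rows agree with $\zeta\bar v$ on the non-private columns. Processing the insertion turns its rows into multiples of $\bar v$ and changes no other row. Except with probability $K^{-5/2}$, one of the multipliers is at least 1.*

PROOF. Only an amplifier's own rows are nonzero on its private columns, and there they have rank $\rho$. This gives all but the last assertion.

If the first $\rho$ rows are picked in order, each pick multiplies the coefficient of $\bar v$ in the remaining rows by $1+\vartheta$. The last row then has multiplier $\zeta(1+\vartheta)^\rho\ge\zeta2^{\vartheta\rho}=1$. A different order has probability at most $\rho^2\vartheta^p=\rho^{2-p+o(1)}$. All amplifiers of the insertion fail with probability at most $K^{-3+o(1)}$. □

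Picking any nonzero multiple of $\bar v$ has the same effect as picking $\bar v$. We may therefore ignore the private columns and regard $v$ as a row that appears at its insertion, with an unknown multiplier of at least 1.

### 5.3 The construction

For $0\le j\le q-2$, split $\{1,\dots,K\}$ into $\rho^j$ equal intervals, called *$j$-cells*. The $(q-2)$-cells have size $\rho^2$.

The matrix $P$ holds copies of $A$ on disjoint rows and columns. Each $(q-2)$-cell of its first $K$ columns holds the $X$-columns of $\lfloor\rho^2/k\rfloor$ copies, padded with zero columns. The rows of the copies are the *data rows*. The first $K$ entries of a data row in $P$ form its *signal*. All other rows are *auxiliary* and vanish on $P$.

Each non-private column of $F$ is specified by a linear functional on $\mathbb R^K$. A data row's entry in that column is the value of the functional on its signal. The *decoy* of a column $c$ is the auxiliary row $\mathbf e_c$, the unit vector of that column.

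There are $K$ *main columns*, each with a decoy. Their functionals are $\gamma\phi$, where $\phi$ runs over the rows of a $K\times K$ Hadamard matrix with entries $\pm1$. After the $t$-th main column we place a *$j$-table* for each $j\in\{1,\dots,q-2\}$ with $\rho^{j+2}\mid t$, in increasing order of $j$.

A *class* is a residue class modulo a prime at most $\rho^{1/4}$. There are at most $\sqrt\rho$ classes. In any set of $b^{O(1)}$ integers from $[1,K]$, each element is the only member of the set in some class. Indeed, its differences from the others have only $b^{O(1)}\log K$ prime factors in total.

**A $j$-table**

1. Insert the following *sweepers*.
   (a) For each decoy $\mathbf e_c$ of the most recent $(j-1)$-table and of the previous $j$-table, where these exist, insert $R^2\kappa\,\mathbf e_c$.
   (b) If $j=1$, insert $R^2\gamma\sum_c\mathbf e_c$ for each class. The sum is over those of the last $\rho^3$ main columns whose number $t$ is in the class.
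2. For each $j$-cell and each class, let $\phi$ sum the coordinates in their intersection, and do the following.
   (a) Place a column $c$ with functional $\phi/R$ and a decoy.
   (b) Insert the *seal* $R^2(\mathbf e_{c'}-\mathbf e_c)$, where $c'$ is the column placed in (c).
   (c) Place a column $c'$ with functional $R\phi$ and no decoy.

A *slot* is a main column $c$ or a pair $(c,c')$, and we name it by $c$. Let $\phi_c$ be its functional $\phi$, whose coefficients lie in $\{0,\pm1\}$. Put $\kappa_c=\gamma$ for a main column and $\kappa_c=\kappa$ for a pair. The entries of a data row with signal $x$ sum to $\kappa_c\phi_c(x)$ over slot $c$.

A $j$-table has $O(\rho^{j+3/2})$ columns, including private ones, and there are $K/\rho^{j+2}$ such tables. So $F$ has

$$N=K\big(1+O(\rho^{-1/2})\big)\tag{4}$$

columns, and there are $O(bK)$ rows. An amplifier's rows span $v$ and its private unit vectors, so $F$ has full column rank.

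### 5.4 Confining the stray picks

**LEMMA 7.** *Fix a $(q-2)$-cell. With probability $1-O(1/\rho)$, elimination ends with the copies of $A$ in this cell unchanged in $P$, and with all other rows zero on their columns.*

PROOF. Call a picked data row a *stray*. We follow the process up to its first *fault*, which is any of these events:

- (F1) An insertion has no multiplier at least 1.
- (F2) At a non-private column, the picked entry is at most $K^{-2}$ times the largest entry, in absolute value.
- (F3) For some $1\le j\le q-2$, a $(j-1)$-cell supplies more than $r$ strays within $\rho^{j+3}$ consecutive main columns.

Faults (F1) and (F2) have total probability $O(K\cdot K^{-5/2}+bK^2\cdot K^{-2p})=O(1/K)$. We bound (F3) at the end.

The *tail* $\tau(v)\in\mathbb R^K$ consists of the first $K$ entries of $\bar v$ in $P$. Suppose $v$ is a data row, or an auxiliary vector supported on processed columns. Then

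$$\text{the entry of }\bar v\text{ in an unprocessed column is that column's functional applied to }\tau(v).\tag{5}$$

This is because the same linear relation holds for $v$ and for every picked row.

*The invariant.* The signal of a new stray is put in a group $W_0$. A $j$-table moves all of $W_{j-1}$ into $W_j$. Outside tables we maintain sets $L_0,\dots,L_{q-2}$ of *open* slots. Here $L_0$ consists of main columns since the last 1-table, and $L_j$ lies in the most recent $j$-table. Write $W_{\ge j}$ and $L_{\ge j}$ for the unions from index $j$ on. The invariant has three parts.

- (I1) The picked auxiliary rows span exactly those vectors on the processed columns whose entries sum to zero over each open slot.
- (I2) For each $j$, the matrix $(\phi_c(x))_{c\in L_{\ge j},\,x\in W_{\ge j}}$ is square and nonsingular.
- (I3) All sweepers and seals inserted so far have been reduced to zero.

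The picked rows, restricted to the processed columns, form a basis. So (I1) implies (I2) for $j=0$. In particular, the signals of the strays are linearly independent. The matrix in (I2) is block diagonal over the $j$-cells.

*Tails are small.* Call a rational vector *tame* if its $\ell_1$ norm and a common denominator of its entries are $b^{O(1)}$. A tame vector has $b^{O(1)}$ nonzero entries, and any nonzero value of a $\phi_c$ on it has absolute value at least $b^{-O(1)}$.

We claim that, under the invariant, $\tau(v)$ is tame when $v$ is a data row or $v=\kappa_c\mathbf e_c$. If $L_0,\dots,L_{j-1}$ are empty, we claim also that $\tau(v)$ is supported in one $j$-cell.

Decoys of slots that are not open have tail zero. In the remaining cases, sum $\bar v$ over each open slot and use (I1). This shows that $\tau(v)$ is the unique solution, for $j=0$, of

$$\tau\in x+\mathrm{span}\,W_{\ge j},\qquad\phi_c(\tau)=\beta_c\quad(c\in L_{\ge j}).\tag{6}$$

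For a data row, $x$ is its signal and $\beta=0$. For $\kappa_c\mathbf e_c$, we have $x=0$, and the only nonzero entry of $\beta$ is $\beta_c=-1$.

We show by downward induction on $j$ that these solutions of (6) are tame and supported in one $j$-cell. Let $\tau'$ be the solution for $j+1$. For $w\in W_j$, let $w'$ be the solution for $j+1$ with $x=w$ and $\beta=0$. When $j=q-2$, take $\tau'=x$ and $w'=w$. Then $\tau=\tau'+\sum_w\alpha_ww'$, where

$$\sum_{w\in W_j}\alpha_w\phi_c(w')=\beta_c-\phi_c(\tau')\qquad(c\in L_j).$$

This system is nonsingular by (I2), and block diagonal over the $j$-cells. At most one block has a nonzero right side, and its size is at most $r$ in the absence of (F3). Cramer's rule completes the induction. There are fewer than $q$ levels, so the exponent in "tame" is bounded independently of the time.

It follows from the claim, and inside tables from the calculation below, that amplifier rows not yet inserted have entries at most $\zeta K^{O(1)}$ in the current non-private column. That column always has an entry of absolute value at least 1. Picking such a row would be a fault (F2), so the hypothesis of Lemma 6 holds.

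*A main column.* Its decoy has entry 1. By (5), open table decoys have entries below $K^{-2}$, and each data row is picked with probability at most

$$(\gamma\,b^{O(1)})^p\le K^{-1}\rho^{-6}.\tag{7}$$

There are three possibilities without a fault. If the column's own decoy is picked, the open slots are unchanged. If an open main decoy is picked, its slot closes and the current slot opens. If a stray is picked, the current slot opens. Each case preserves (I1) and (I3) and alters only $W_0$ and $L_0$. So the invariant is preserved.

*A $j$-table.* The tables of smaller index have just been processed. As shown below, they leave $W_i$ and $L_i$ empty for $i<j-1$. So every tail lies in one $(j-1)$-cell, and each sweeper's tail, ignoring its multiplier, is $R^2$ times a tame vector.

By (I2) for $j-1$ and $j+1$, each $(j-1)$-cell has as many slots in $L_{j-1}\cup L_j$ as signals in $W_{j-1}\cup W_j$. This number is at most $r$. Hence the sweepers' tails in that cell span at most $r$ dimensions.

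Consider a slot $(c,c')$ of the table, with functional $\phi$. There are two cases.

1. *Every sweeper's tail lies in $\ker\phi$.* Then the sweepers vanish in both columns. At $c$ the decoy has entry 1, and all other entries are at most $b^{O(1)}/(\gamma R)\le K^{-2}$. So the decoy is picked. At $c'$ the seal has entry at least $R^2$, and all other entries are at most $Rb^{O(1)}/\gamma$. So the seal is picked. Both picks have tail zero, and no tail changes.

2. *Some sweeper's tail is not in $\ker\phi$.* Its entry at $c$ has absolute value at least $Rb^{-O(1)}$, while rows other than sweepers have entries at most 1. So a sweeper $s$ is picked. Put $\sigma=\tau(s)/\phi(\tau(s))$. The new decoy acquires tail $-R\sigma$, and the tail $\tau$ of every earlier row becomes
$$\tau-\phi(\tau)\sigma\in\ker\phi.\tag{8}$$
At $c'$ only two rows present are nonzero. The decoy has entry $-R^2$. The seal has entry $R^2(1+R^2)$ and tail $R^3\sigma$, up to its multiplier. So the seal is picked, and the decoy's tail becomes
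$$-R\sigma+\frac{R^3\sigma}{1+R^2}=-\frac{\sigma}{\kappa}.$$

Case 2 affects only one $(j-1)$-cell, where it lowers the dimension spanned by the sweepers' tails. It therefore occurs at most $r$ times per cell. So throughout the table each tail stays in its cell and keeps its scale factor times a tame vector. This justifies the estimates in both cases.

After a slot is processed, all sweepers' tails lie in its $\ker\phi$, and later updates (8) preserve this. At the end of the table, each of these tails has sum zero over every intersection of a $j$-cell with a class. It has only $b^{O(1)}$ nonzero entries, and each could be isolated by a class. So it is zero.

The signals of the strays are independent, so no stray occurs in the combination that reduces a sweeper. Thus every sweeper lies in the span of the picked auxiliary rows, which gives (I3). That span now contains the decoys of $L_{j-1}\cup L_j$. For $L_0$ this holds because classes isolate each of its at most $r$ members.

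Hence (I1) holds with $L_{j-1}$ empty and $L_j$ the set of slots in Case 2. The groups above $j$ are unchanged and those below $j$ are empty, so (I2) holds too.

*Conclusion.* A $(j-1)$-cell has at most $bK\rho^{1-j}$ data rows. By (7), a given cell and a given window of main columns cause (F3) with probability at most $(b\rho^{-2})^r\le K^{-3}$. There are at most $K^2$ such pairs. So a fault occurs with probability $O(1/K)$. Again by (7), the fixed $(q-2)$-cell supplies a stray before any fault with probability at most $b\rho^{-4}$.

Suppose neither event happens. The last main column is followed by tables of every index, so all open slots end in $L_{q-2}$. By (6), a data row or open decoy is then reduced using only strays from its own $(q-2)$-cell. All other rows are zero. The lemma follows. □

PROOF OF LEMMA 5. Let $M=2^{K^3}$. Obtain $A'$ from $[F\mid P]$ by multiplying column $s$ of $F$ by $M^{N+1-s}$, and set $k'=N$. The entries of $F$ are dyadic rationals with $O(\log^2K)$ bits. So $A'$ is an integer matrix, and its size and entries are at most $2^{K^5}=b'$.

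There are at least $(1-1/\rho)K/k$ copies of $A$. By Lemmas 7 and 9,

$$y(A')\ge N-1+\big(1-O(1/\rho)\big)\frac Kk\,y(A).$$

Divide by $N$ and use (4) and $y(A)\le b$ to get the first inequality.

For the second, let $B^*$ be the direct sum of the copies of $B$. Define $B'$ on the first $N$ coordinates as follows. Undo the scaling, find the $x\in\mathbb R^K$ whose main-column functionals have the given values, and output $(x,xB^*)$. The map from unscaled main entries to the output has norm at most $\sqrt2/(\gamma\sqrt K)\le2/\rho$. In particular $\|B'\|\le1$.

With this $B'$, a data row keeps its old error $\Delta_i$. A main decoy has error of norm at most $2/\rho$, a table decoy has error zero, and an amplifier row has error of norm at most $\zeta K^{O(1)}$. Thus

$$k'\eta(A')\le K\eta(A)+K(2/\rho)^p+1.$$

Since $k'\ge K$, the second inequality follows. □

## 6. DIMENSION REDUCTION

**PROPOSITION 8.** *Let $0<\epsilon\le1$. Start from a span with error at most $3\,\mathrm{opt}$, and run $T\ge16k(9/\epsilon)^{\max(p,4/p)}$ further steps, ending at $V$. With probability at least $15/16$, every nonempty set $F$ contained in a $k$-dimensional subspace satisfies $\mathrm{err}(P_VF)\le(1+\epsilon)\,\mathrm{err}(F)$. Here $P_V$ is the orthogonal projection onto $V$.*

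PROOF. Let $Y=\sum_t\mathbb E[u_tu_t^\top\mid\text{past}]$, summed over these steps, with $u_t=0$ after halting. Martingale differences are orthogonal, so $\mathbb E\|Y-\sum_tu_tu_t^\top\|_F^2\le T$. With probability at least $15/16$, this Frobenius norm is at most $4\sqrt T$. Assume so. Assume also that $\mathrm{err}(V)>0$, since otherwise the claim is immediate.

Let $W$ be the projection of $\mathrm{span}\,F$ onto $V^\perp$, and put $z_i=\|P_Wa_i\|$. Since $W$ is orthogonal to every $u_t$,

$$\sum_t\sum_i\nu_t(i)\frac{z_i^2}{d(a_i,V_{t-1})^2}=\mathrm{tr}(P_WY)\le4\sqrt{kT}.$$

Choose $t$ for which the inner sum is at most $4\sqrt{k/T}$, and let $p'=\min(p,2)$. For $p\ge2$ use $z_i\le d(a_i,V_{t-1})$, and for $p<2$ use Jensen's inequality. In both cases $\|z\|_p^p\le E_t^p(16k/T)^{p'/4}$. Hence $\|z\|_p^{p'}\le\epsilon\,\mathrm{opt}^{p'}$.

Decomposing along $V$, $W$ and their orthogonal complement gives $d(a_i,P_VF)^2\le d(a_i,F)^2+z_i^2$. Therefore

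$$\mathrm{err}(P_VF)^{p'}\le\mathrm{err}(F)^{p'}+\|z\|_p^{p'}\le(1+\epsilon)\,\mathrm{err}(F)^{p'}.\qquad\square$$

Take $F=H$ and combine this with Theorems 1 and 3. For fixed $p$ and $\epsilon$, with probability at least $0.9$, the span contains a $(1+\epsilon)$-optimal subspace after $O(k)$ steps if $p\le2$, and after $k\log^*k+O(k)$ steps if $p>2$. The first bound is tight for $k$ independent points. The second is tight by Theorem 4, because such a span has error at most $2\,\mathrm{opt}$. Replacing $k$ by $ks$ gives the corresponding upper bounds for projective clustering with $s$ subspaces.

## 7. REFERENCES

[1] A. Aggarwal, A. Deshpande, R. Kannan. Adaptive Sampling for k-Means Clustering. APPROX, 2009.

[2] K. Ball. Volumes of Sections of Cubes and Related Problems. Lecture Notes in Mathematics 1376, 1989.

[3] J. Bentley, J. Saxe. Decomposable Searching Problems I: Static-to-Dynamic Transformation. J. Algorithms 1, 1980.

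[4] O. Catoni. PAC-Bayesian Supervised Classification. IMS Lecture Notes 56, 2007.

[5] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly Pivoted Cholesky: Practical Approximation of a Kernel Matrix with Few Entry Evaluations. Comm. Pure Appl. Math., 2025.

[6] A. Deshpande, K. Varadarajan. Sampling-Based Dimension Reduction for Subspace Approximation. STOC, 2007.

[7] A. Deshpande, S. Vempala. Adaptive Sampling and Fast Low-Rank Matrix Approximation. RANDOM, 2006.

[8] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy Algorithms for Reduced Bases in Banach Spaces. Constr. Approx. 37, 2013.

[9] R. Divan, M. A. Gilles. Convergence Rates of Randomly Pivoted Methods for Low-Rank Approximation. arXiv:2609.06287, 2026.

[10] E. Epperly. A New Analysis of the Randomly Pivoted Cholesky Algorithm. arXiv:2608.20633, 2026.

[11] W. Kahan. Numerical Linear Algebra. Canad. Math. Bull. 9, 1966.

[12] D. Lewis. Finite Dimensional Subspaces of $L_p$. Studia Math. 63, 1978.

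[13] H. Lin, V. Mirrokni, D. Woodruff. Nearly Optimal Strong Coresets for $\ell_p$ Subspace Approximation. arXiv:2608.26047, 2026.

[14] R. Shah, J. Urschel. Entry Growth in Gaussian Elimination. Preprint, 2026.

[15] D. Wei. A Constant-Factor Bi-Criteria Approximation Guarantee for k-means++. NIPS, 2016.

[16] D. Woodruff, T. Yasuda. Coresets for Multiple $\ell_p$ Regression. arXiv:2406.02432, 2024.

[17] D. Woodruff, T. Yasuda. Ridge Leverage Score Sampling for $\ell_p$ Subspace Approximation. arXiv:2407.03262; FOCS, 2025.

## APPENDIX

## A. SCALING LEMMA

**LEMMA 9.** *Let $G=[F\mid P]$ have at most $K^{3/2}$ rows and columns, and let $F$ have $N$ linearly independent columns. Suppose the entries of $G$ are dyadic rationals with $O(\log^2K)$ bits. Let $P^*$ be the random matrix left in $P$ by elimination. Obtain $A'$ by multiplying column $s$ of $F$ by $M^{N+1-s}$, where $M=2^{K^3}$. For fixed $p$ and large $K$,*

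$$y(A')\ge N+\mathbb E\,y(P^*)-1.$$

PROOF. For a set $S$ of $t$ rows, let $\omega(S)$ be the sum of the squares of those $t\times t$ minors of $G_S$ that use the first $\min(t,N)$ columns. Every nonzero minor of $G$, and every nonzero $\omega(S)$, has absolute value between $2^{-O(K^2)}$ and $2^{O(K^2)}$.

By the Cauchy–Binet formula, the Gram determinant of $A'_S$ equals

$$\big(\omega(S)\pm2^{O(K^2)}M^{-2}\big)\prod_{s\le\min(t,N)}M^{2(N+1-s)}.$$

Squared distances are ratios of Gram determinants. So if $\omega(S)>0$, the distance of row $i\notin S$ from the span of $A'_S$ is

$$M^{\max(N-t,0)}\big(\delta_i\pm2^{O(K^2)}M^{-1}\big),\qquad\delta_i=\sqrt{\omega(S\cup\{i\})/\omega(S)}.$$

The Schur complement formula identifies $\delta_i$. For $t<N$, it is the absolute value of the reduced entry of row $i$ in column $t+1$. For $t\ge N$, it is the distance of row $i$ of $P^*$ from the span of the rows of $P^*$ picked after step $N$.

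Couple the process on $A'$ with elimination followed by the process on $P^*$. While the two agree, each of the first $N$ pick distributions differs by at most $M^{-1/2}$ in total variation, and the total rate on $A'$ is at least $M^{1/2}$. So these $N$ picks agree and finish by time $M^{-1/4}$, except with probability $2NM^{-1/4}$.

Afterwards, corresponding rates differ by at most $M^{-1/2}$. The processes can therefore be coupled for one more unit of time, except with probability $K^{3/2}M^{-1/2}$. Their total rates are at most $2^{O(K^2)}$, so the initial delay loses at most $2^{O(K^2)}M^{-1/4}$ picks in expectation. Neither process makes more than $K^{3/2}$ picks, so the total expected loss is less than 1. □
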